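# Monotonic Classifiers Can Be Exponentially Smaller Than Thresholded Monotonic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual way to make a binary decision monotonic in its inputs is to threshold a monotonic score. Kraft and Gupta asked what is lost by constraining the score when only the decision needs to be monotonic. We show that the loss can be exponential. There are monotonic classifiers on $[0,1]^D$, given by the sign of a quadratic, for which every monotonic score needs interactions among $\Omega(D)$ inputs. No fixed choice of features avoids this: a linear space that contains a monotonic score for each of these classifiers has dimension $2^{\Omega(D)}$, although $O(D^2)$ features suffice without the constraint. Both bounds are optimal up to the implied constants. We also give one quartic monotonic classifier for which every monotonic ensemble of trees, lattices or Gaussian kernels has size $2^{\Omega(D)}$. The bounds are unconditional, and only the total score has to be monotonic. In contrast, all quadratic monotonic classifiers can be learned, with guaranteed monotonicity, by one linear program with $O(D^2)$ variables.

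**Keywords** shape constraints · classification · lower bounds · linear programming

## 1 Introduction

Many decisions should never get worse when an input improves. For example, a loan that would be approved should still be approved if the applicant's income rises. Practitioners usually enforce this by fitting a monotonic real-valued function and thresholding it. That constraint is stronger than the requirement, because it also governs the function far from the decision boundary.

Kraft and Gupta [11] asked whether optimizing over monotonic classifiers can do better, and whether exact conditions for a classifier to be monotonic can be stated for a nonlinear function class. For a lattice with two inputs they found such a condition, and showed that calibrating the inputs closes the gap between the two approaches. This and their simulations with four inputs led them to hypothesize that thresholding a more flexible monotonic function is generally the easier and better method.

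Other work treats large classes of monotonic functions. Kitagawa et al. [10] study hinge-loss training over all bounded monotonic functions, and Curmei and Hall [6] prove that monotonic polynomial regression is consistent as the degree grows. These results do not say how large a class is needed when the classifier itself is simple.

Two kinds of lower bounds are related. The first restricts how a model is built, for instance by forbidding negations or negative weights [18], [5], [12], [4]. Such bounds do not apply to a sum of non-monotonic parts that is monotonic as a whole. The second bounds the degree or the number of features needed to produce given signs [13], [8], [14], [16]. Such bounds do not apply here either, because our classifiers are signs of quadratics. We know of no earlier superpolynomial gap caused only by requiring the score to be monotonic.

### 1.1 Background on Lattices and Ensembles

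A lattice interpolates a look-up table. With one cell and multilinear interpolation, it is the multilinear polynomial that takes $2^D$ prescribed values on the vertices of $[0,1]^D$, and it is monotonic exactly when its table is [9]. For large $D$ one uses an ensemble, which is a sum of lattices on a few inputs each [3]. Each input may first pass through a one-dimensional calibrator. Lattices can also be composed with learned linear layers [19].

Our examples apply a two-input lattice to two linear scores:
$$f(\xi)=A(\xi)B(\xi)-\tfrac12. \tag{1}$$
Here $A$ is the sum of some of the inputs, and $B$ is an affine function of the other inputs with integer coefficients and non-negative slopes. We call $I_{f>0}$ a *product classifier*. On binary inputs it says: approve if at least one qualifying condition holds and the score $B$ is positive.

Every product classifier is monotonic on all of $[0,1]^D$. Indeed, $A\ge0$, so $f(\xi)>0$ forces both factors to be positive, and then raising an input cannot lower their product. The function $f$ is an ensemble of two-input lattices, and it is not monotonic where $B<0$.

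### 1.2 Main Contributions

First, Section 3 gives a product classifier for which any monotonic ensemble must contain a component with more than $D/2000$ inputs. When all slopes are $0$ or $1$, components with $\Omega(D^{1/4})$ inputs can still be necessary.

Second, and this is our main result, Section 4 shows that every linear space that contains a monotonic score for each product classifier has dimension $2^{\Omega(D)}$ (Theorem 10). A full lattice has dimension $2^D$ and always suffices. In every space below our bound there is a noise-free problem on which no monotonic function has smaller hinge or logistic loss than the zero function.

Third, Section 5 allows the features to depend on the target. It gives a single monotonic classifier of degree four for which monotonic ensembles of trees, calibrated lattices or Gaussian kernels need size $2^{\Omega(D)}$.

Fourth, Section 6 gives a necessary and sufficient condition for an ensemble of two-input lattices to be a monotonic classifier, for every $D$. The condition becomes linear after adding $D$ parameters, so training is a linear program.

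Section 7 discusses what the bounds do and do not cover.

## 2 Preliminaries

Vectors are ordered coordinatewise, and *monotonic* means non-decreasing in every input. For a binary vector $x$, let $|x|$ be its number of ones and $x^T=\prod_{i\in T}x_i$. For a function $p$ on a binary cube, let $\|p\|=\max_x|p(x)|$.

A *monotonic discriminant* for a classifier $h$ is a monotonic function $g\colon\{0,1\}^D\to\mathbb R$ with $I_{g>0}=h$ on the vertices. We impose nothing away from the vertices, so our lower bounds also hold for discriminants on $[0,1]^D$.

The *order* of a function on $\{0,1\}^D$ is the degree of its unique multilinear polynomial. A sum of any number of functions of at most $k$ inputs each has order at most $k$, whatever calibrators, cells or interpolation they use.

For integers $k\ge1$ and $N>2k$, we write throughout
$$\beta=(2eN/k)^k>10^k .$$
The *bottom ball* of a binary cube consists of the vertices with at most $k$ ones, and the *top ball* of those with at most $k$ zeros.

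**Lemma 1.** *Let $p$ have order at most $k$ on a cube of dimension at most $N$. If $|p|\le H$ on the bottom ball, then the absolute values of the coefficients of $p$ sum to at most $\beta H$. If $|p|\le H$ on either ball, then $\|p\|\le\beta H$.*

*Proof* By Möbius inversion, each coefficient is a signed sum of at most $2^k$ values of $p$ on the bottom ball. There are at most $(eN/k)^k$ coefficients. For the top ball, replace each $x_i$ by $1-x_i$. ∎

We will need lower bounds on the order that tolerate small errors.

**Definition 2.** Let $h\colon\{0,1\}^N\to\{0,1\}$ and $\eta\ge0$. A function $p$ is an *$\eta$-near discriminant* for $h$ if

1. $p(x)\le p(y)+\eta$ whenever $x\le y$, and
2. $p\ge-\eta$ where $h=1$, and $p\le\eta$ where $h=0$.

We say that $h$ *resists order $k$* if $h=0$ on the bottom ball, $h=1$ on the top ball, and for every $\eta\ge0$, every $\eta$-near discriminant $p$ of order at most $k$ satisfies $\|p\|\le\beta^3\eta$.

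Taking $\eta=0$ shows that such an $h$ has no monotonic discriminant of order at most $k$.

## 3 Monotonic Discriminants Need High-Order Interactions

### 3.1 Linear Order Is Necessary

We first choose $B$ so that bounded functions of low order can barely distinguish $B=0$ from $B=1$. The construction uses weights that are equidistributed modulo $M$, together with extra inputs of weight $M$. This idea is due to Sherstov [16], [17]. We need a version that survives setting any $k$ inputs to zero, so we include a proof.

Fix $k\ge1$ and let $n=400k$, $M=2^{64k}$ and $N=5n$. Then $2^{13k}\le\beta\le2^{14k}$.

**Lemma 3.** *There are $a_1,\dots,a_n\in\{0,\dots,M-1\}$ such that for every $I\subseteq\{1,\dots,n\}$ with $|I|\ge n-2k$, every integer $s$, and uniformly random bits $x_i$,*
$$\Big|\,M\cdot\Pr\Big[\sum_{i\in I}a_ix_i\equiv s \pmod M\Big]-1\Big|\le\frac1M .$$

*Proof* Let $\zeta$ be a primitive $M$th root of unity. By Fourier inversion, the left-hand side is at most
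$$\sum_{j=1}^{M-1}\prod_{i\in I}\frac{|1+\zeta^{ja_i}|}{2}. \tag{2}$$
This does not increase when $I$ grows, so it suffices to treat $|I|=n-2k=398k$. Choose the $a_i$ independently and uniformly. Each factor in (2) has mean square $1/2$, and hence mean at most $2^{-1/2}$. There are $\binom n{2k}\le(200e)^{2k}\le2^{19k}$ sets $I$. The expected sum of (2) over all of them is at most $2^{19k}\cdot2^{64k}\cdot2^{-199k}<1/M$, so some choice works. ∎

Fix such weights. For $x\in\{0,1\}^n$ and $y\in\{0,1\}^{3n}$, let
$$B(x,y)=a\cdot x+M|y|-2nM .$$

**Lemma 4.** *Let $\tau$ lie in the top ball of $\{0,1\}^{4n}$. There are distributions $\mu_0,\mu_1$ on $\{(x,y)\le\tau\}$ such that $B=s$ on the support of $\mu_s$, and every $\pi$ of order at most $k$ on $\{0,1\}^{4n}$ satisfies*
$$|\mathbb E_{\mu_1}\pi-\mathbb E_{\mu_0}\pi|\le\frac{7\beta^2}{M}\|\pi\| .$$

*Proof* Let $I$ and $J$ be the positions of the ones of $\tau$ in the $x$-part and the $y$-part, and set all other inputs to zero. Then $|I|\ge n-k$ and $|J|\ge3n-k$. For $s\in\{0,1\}$ define
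$$j_s(x)=2n-\frac{a\cdot x-s}{M}\in[n,2n+1].$$
To sample from $\mu_s$, draw $x\in\{0,1\}^I$ uniformly subject to $a\cdot x\equiv s\pmod M$, which is possible by Lemma 3. Then $j_s(x)$ is an integer. Draw $y\in\{0,1\}^J$ uniformly subject to $|y|=j_s(x)$. This gives $B(x,y)=s$.

If $y$ is uniform with $j$ ones and $U\subseteq J$ has size $u\le k$, then the mean of $y^U$ is
$$\varphi_u(j)=\prod_{i=0}^{u-1}\frac{j-i}{|J|-i}.$$
For real $j\in[n,2n+1]$, each factor lies in $[0,1]$ and has slope at most $1/k$. So on this interval $\varphi_u$ takes values in $[0,1]$ and is $1$-Lipschitz.

Write the restriction of $\pi$ as $\sum_{T\subseteq I,\,U\subseteq J}\pi_{T,U}\,x^Ty^U$, and define for all $x\in\{0,1\}^I$
$$Q_s(x)=\sum_{T,U}\pi_{T,U}\,x^T\varphi_{|U|}(j_s(x)).$$
Then $\mathbb E_{\mu_s}\pi=\mathbb E[Q_s\mid a\cdot x\equiv s]$. Lemma 1 gives $\sum|\pi_{T,U}|\le\beta\|\pi\|$, and therefore
$$\|Q_s\|\le\beta\|\pi\|,\qquad\|Q_1-Q_0\|\le\beta\|\pi\|/M .$$
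Since $j_s$ is affine, $Q_s$ has order at most $k$. By Lemma 1 again, the absolute values of its coefficients sum to at most $\beta^2\|\pi\|$.

For $T\subseteq I$ with $|T|\le k$, Bayes' rule gives
$$\mathbb E[x^T\mid a\cdot x\equiv s]=2^{-|T|}\,\frac{\Pr[a\cdot x\equiv s\mid x^T=1]}{\Pr[a\cdot x\equiv s]} .$$
By Lemma 3 for $I\setminus T$ and for $I$, the fraction is within $3/M$ of $1$. Conditioning thus moves the mean of $Q_s$ by at most $3\beta^2\|\pi\|/M$. Adding the two conditioning errors to the bound on $\|Q_1-Q_0\|$ proves the claim. ∎

**Theorem 5.** *Let $t\in\{0,1\}^n$. The product classifier $h=I_{f>0}$ with $f(t,x,y)=|t|\,B(x,y)-\frac12$ resists order $k$. Consequently, for every $D\ge2000$ there is a product classifier on $D$ inputs whose monotonic discriminants all have order greater than $D/2000$.*

*Proof* On the bottom ball $B<0$. On the top ball $t\ne0$ and $|y|>2n$, so $B\ge1$. Thus $h$ has the required values on both balls.

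Let $p$ be an $\eta$-near discriminant of order at most $k$, and put
$$R=\|p\|,\qquad\varepsilon=7\beta^2/M,\qquad\delta=2^{k+1}(\eta+\varepsilon R).$$
We show in turn that $p$ is small on average near $B=0$, small on the face $t=0$, and small everywhere.

Fix $\tau$ in the top ball of $\{0,1\}^{4n}$, take $\mu_0,\mu_1$ from Lemma 4, and let $F(t)=\mathbb E_{\mu_1}p(t,\cdot)$. For $t\ne0$, the classifier is $1$ on the support of $\mu_1$ and $0$ on the support of $\mu_0$. Lemma 4 therefore gives
$$-\eta\le F(t)\le\eta+\varepsilon R\qquad(t\neq0).$$
Since $F$ has order at most $k$, its alternating sum over a $(k+1)$-dimensional face containing $0$ vanishes. Hence $|F(0)|\le(2^{k+1}-1)(\eta+\varepsilon R)$.

The support of $\mu_1$ lies below $\tau$, so $p(0,\tau)\ge F(0)-\eta\ge-\delta$. Also $p(0,\tau)\le\eta$, because $h=0$ when $t=0$. As $\tau$ was arbitrary, $|p(0,\cdot)|\le\delta$ on the top ball of $\{0,1\}^{4n}$. By Lemma 1, $|p|\le\beta\delta$ on the whole face $t=0$, which includes the origin.

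Every point of the bottom ball of $\{0,1\}^N$ lies above the origin and has $h=0$. So $-\beta\delta-\eta\le p\le\eta$ there, and Lemma 1 gives
$$R\le2\beta^2\delta=2^{k+2}\beta^2\eta+\frac{28\cdot2^k\beta^4}{M}\,R .$$
The last fraction is at most $28\cdot2^{-7k}<1/2$. Hence $R\le2^{k+3}\beta^2\eta\le\beta^3\eta$.

For the final claim, take $k=\lfloor D/2000\rfloor$ and add inputs that the classifier ignores. ∎

### 3.2 Unit Weights Already Give a Polynomial Gap

The weights above have $O(D)$ bits. For unit weights we use a standard consequence of Markov's inequality for polynomials, going back to Ehlich and Zeller [7].

**Lemma 6.** *Let $\pi$ be a univariate polynomial of degree at most $k$. Suppose $|\pi|\le H$ at the integers of an interval with integer endpoints and length $L\ge2k^2$. For $s$ in the interval and any real $s'$,*
$$|\pi(s')-\pi(s)|\le2H\sum_{j=1}^k\frac1{j!}\Big(\frac{2k^2|s'-s|}{L}\Big)^j .$$
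*If $|s'-s|\le L/(2k^2)$, the right-hand side is at most $8Hk^2|s'-s|/L$.*

*Proof* Let $H'$ be the maximum of $|\pi|$ on the interval. Markov's inequality says that $|\pi'|\le2k^2H'/L$ there. Every point is within $1/2$ of an integer, so $H'\le H+H'/2$, that is, $H'\le2H$. Repeating Markov's inequality bounds the $j$th derivative by $2H(2k^2/L)^j$. Now expand $\pi$ around $s$, and use $e^u-1\le2u$ for $0\le u\le1$. ∎

**Theorem 7.** *Let $n=400k^4$, $t\in\{0,1\}^n$, $x\in\{0,1\}^{2n}$ and $N=3n$. The product classifier given by $f(t,x)=|t|\,(|x|-n)-\frac12$ resists order $k$.*

*Proof* The values on the two balls are as required, since $k<n$. Let $p$ be an $\eta$-near discriminant of order at most $k$. Following Minsky and Papert [13], let $P(u,v)$ be the average of $p$ over $|t|=u$ and $|x|=n+v$. This is a polynomial of degree at most $k$. Averaging over nested random sets shows that $P$ inherits both conditions of Definition 2 on its integer grid, where the positive points are those with $u,v\ge1$.

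Put $H=|P(0,0)|+\eta$. For integers $0\le u,v\le n$, the values $P(u,0)$ and $P(0,v)$ lie between $P(0,0)-\eta$ and $\eta$, so they are at most $H$ in absolute value. With $L=n/(2k^2)=200k^2$, Lemma 6 on $[0,n]$ gives
$$P(1,0)\le P(0,0)+H/50,\qquad|P(0,v)|\le5H\quad(-L\le v\le0).$$
For integers $-L\le v\le0$ we have $P(0,v)-\eta\le P(1,v)\le\eta$, so $|P(1,v)|\le6H$. Lemma 6 on $[-L,0]$ now gives
$$-\eta\le P(1,1)\le P(1,0)+48Hk^2/L\le P(0,0)+H/2 .$$
Together with $P(0,0)\le\eta$, this yields $H\le H/2+2\eta$, so $H\le4\eta$.

By Lemma 6 on $[0,n]$ once more, the value of $p$ at the origin satisfies $|P(0,-n)|\le5H(2k^2)^k$. As in Theorem 5, it follows that $|p|\le21(2k^2)^k\eta\le\beta\eta$ on the bottom ball. Lemma 1 gives $\|p\|\le\beta^2\eta$. ∎

This classifier is a restriction of the conjunction of two majority votes on $2n$ inputs each. That conjunction is the sign of a polynomial of degree $O(\log n)$, by the rational approximation method of Beigel, Reingold and Spielman [1]. Theorem 7 shows that its monotonic discriminants need order $\Omega(n^{1/4})$.

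## 4 Can Other Features Do Better?

Section 3 rules out one feature space, the polynomials of low degree. We now rule out every space of small dimension, by hiding the relevant inputs among irrelevant ones.

Let $h$ resist order $k$ on $N$ inputs, and put
$$m=\big\lceil(2eN/k)^{42}\big\rceil,\qquad\gamma=\beta^{-20}.$$
Arrange $Nm$ binary inputs in an array $z$ with $N$ rows and $m$ columns. For $c\in\{1,\dots,m\}^N$, let $z_c=(z_{1,c_1},\dots,z_{N,c_N})$ and $h_c(z)=h(z_c)$. If $h$ is a product classifier, so is every $h_c$.

Selecting inputs in this way comes from Sherstov's pattern matrix method [15]. Razborov and Sherstov [14] combined that method with the following result.

**Forster's theorem [8].** *Given a finite set of at least $r$ vectors in $\mathbb R^r$, any $r$ of which are linearly independent, there is an invertible matrix $\Gamma$ such that the unit vectors $\tilde u=\Gamma u/\|\Gamma u\|_2$ have average outer product $\tilde u\tilde u^{\mathsf T}$ equal to $1/r$ times the identity.*

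In those applications one also rescales the feature vector of each input, which preserves signs. We cannot do so, because it destroys monotonicity, and without monotonicity the lower bound is false. The new step is to show that monotonicity itself forces almost all feature vectors to have comparable lengths.

### 4.1 Averaging Produces Low Order

**Lemma 8.** *Let the bits of $z$ be independent with mean $\rho\in\{1/2,3/4\}$, and let $c$ be uniform and independent of $z$. Let $u_c$ and $v_z$ be vectors of Euclidean norm at most $1$. Then*
$$G(y)=\mathbb E\big[\langle u_c,v_z\rangle\mid z_c=y\big]$$
*satisfies $\|G-p\|\le\gamma$ for some $p$ of order at most $k$. Moreover, for every set $\mathcal E$ of arrays and every $y\in\{0,1\}^N$,*
$$\Pr[z\in\mathcal E\mid z_c=y]\le\beta^2\Pr[z\in\mathcal E]+\gamma. \tag{3}$$

*Proof* The functions $\chi_S(y)=\prod_{i\in S}(y_i-\rho)/\sqrt{\rho(1-\rho)}$ form an orthonormal basis for independent bits of mean $\rho$, and $|\chi_S|\le3^{|S|/2}$. Use the same notation on arrays, and put $\hat v(T)=\mathbb E[v_z\chi_T(z)]$. By Parseval's identity, $\sum_T\|\hat v(T)\|_2^2\le1$.

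Let $S_c=\{(i,c_i):i\in S\}$, which is uniform over $m^{|S|}$ distinct sets. The bits of $z_c$ are independent with mean $\rho$, so the coefficient of $\chi_S$ in $G$ is
$$\hat G(S)=\mathbb E\big[\langle u_c,v_z\rangle\chi_S(z_c)\big]=\mathbb E_c\langle u_c,\hat v(S_c)\rangle .$$
By the Cauchy–Schwarz inequality, $|\hat G(S)|\le m^{-|S|/2}$. Let $p$ consist of the terms with $|S|\le k$, and write $\lambda=2eN/k$. Since $\binom Nj\le(eN/k)^j$ for $j>k$,
$$\|G-p\|\le\sum_{j>k}\binom Nj\Big(\frac3m\Big)^{j/2}\le\sum_{j>k}\lambda^{-20j}\le\gamma .$$

For (3), take $u_c=1$ and let $v_z$ be the indicator of $\mathcal E$. Then $G\ge0$ has mean $\Pr[z\in\mathcal E]$, so $|\hat G(S)\chi_S(y)|\le3^{|S|}\Pr[z\in\mathcal E]$. Finally, $\sum_{|S|\le k}3^{|S|}\le(3eN/k)^k\le\beta^2$. ∎

### 4.2 From Order to Dimension

**Theorem 9.** *Let $h$ resist order $k$. If a linear space $V$ of real functions on $\{0,1\}^{N\times m}$ contains a monotonic discriminant for every $h_c$, then $\dim V\ge2^k$.*

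*Proof* Add the functions $1$ and $|z|$ to $V$, and let $r$ be the resulting dimension. Since $\beta-2\ge2^k$, it suffices to derive a contradiction from $r\le\beta$.

*Step 1: normalize the discriminants.* Let $g_c$ be a monotonic discriminant for $h_c$. After adding a small positive multiple of $|z|-Nm-1$, it is strictly increasing and nowhere zero. Choose a basis and write $g_c(z)=\langle u_c,v_z\rangle$ with $u_c,v_z\in\mathbb R^r$. The conditions on $g_c$ are now finitely many strict inequalities, so we may perturb the $m^N\ge r$ vectors $u_c$ until any $r$ of them are independent.

Apply Forster's theorem, replacing $u_c$ by $\Gamma u_c/\|\Gamma u_c\|_2$ and $v_z$ by $\Gamma^{-\mathsf T}v_z$. This multiplies each $g_c$ by a positive constant, so it remains a monotonic discriminant. Put $w(z)=\|v_z\|_2>0$. Then $|g_c(z)|\le w(z)$ and $\mathbb E_c\,g_c(z)^2=w(z)^2/r$. Hence
$$\mathbb E_c|g_c(z)|\ge w(z)/\beta\qquad\text{for every }z.$$

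For any weight function $0\le\omega\le1/w$, Lemma 8 applies to
$$G_\omega(y)=\mathbb E[\omega(z)g_c(z)\mid z_c=y].$$
The sign of $g_c(z)$ is determined by $z_c$, so nothing cancels in this average. Therefore
$$\|G_\omega\|\ge\mathbb E\big[\omega(z)|g_c(z)|\big]\ge\mathbb E[\omega w]/\beta. \tag{4}$$

*Step 2: most inputs receive large scores of both signs.* Define
$$w^+(z)=\max_cg_c(z),\qquad w^-(z)=\max_c\,(-g_c(z)),\qquad K=2\beta^4 .$$
We claim that for either value of $\rho$,
$$\Pr[w^+<w/K]\le6\beta^2\gamma,\qquad\Pr[w^-<w/K]\le6\beta^2\gamma. \tag{5}$$
Let $\mathcal A=\{w^+<w/K\}$ have probability $q$. Take $\omega=1/w$ on $\mathcal A$ and $\omega=0$ elsewhere. For $y$ in the top ball we have $h(y)=1$, so (3) gives
$$0\le G_\omega(y)\le(\beta^2q+\gamma)/K .$$
The approximation of $G_\omega$ from Lemma 8 is thus at most $\beta^2q/K+2\gamma$ in absolute value on the top ball. By (4) and Lemma 1,
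$$\frac q\beta\le\|G_\omega\|\le\frac{\beta^3q}{K}+3\beta\gamma=\frac q{2\beta}+3\beta\gamma .$$
This proves the first bound in (5). The second follows in the same way from the bottom ball.

*Step 3: the lengths are comparable.* Since every $g_c$ is monotonic, $w^+$ is non-decreasing and $w^-$ is non-increasing. Both are at most $w$. Let $z,z'$ be independent and uniform, and let $z''$ be their coordinatewise maximum, whose bits are independent with mean $3/4$. By (5), except with probability $12\beta^2\gamma$,
$$w(z)\le Kw^+(z)\le Kw^+(z'')\le Kw(z'')\le K^2w^-(z'')\le K^2w^-(z')\le K^2w(z').$$

From now on $\rho=1/2$. Multiply all $v_z$ by one positive constant so that $K^{-2}$ is a median of $w$, and let $\mathcal E=\{w>1\}$. The chain above fails whenever $z\in\mathcal E$ and $w(z')\le K^{-2}$. So $\Pr[z\in\mathcal E]\le24\beta^2\gamma$, and (3) gives
$$\Pr[z\in\mathcal E\mid z_c=y]\le25\beta^4\gamma\qquad\text{for every }y. \tag{6}$$

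*Step 4: truncate and average.* Let $\omega$ be the indicator of the complement of $\mathcal E$, and write $G=G_\omega$. We have $K^{-2}\le w\le1$ with probability at least $1/2-24\beta^2\gamma\ge1/4$. So (4) gives
$$\|G\|\ge\frac1{4K^2\beta}=\frac1{16\beta^9}. \tag{7}$$

Given $z_c=y$, the index $c$ is still uniform, and the unselected bits are independent and uniform. For $y\le y'$, couple the two conditional distributions by using the same $c$ and the same unselected bits. This produces arrays $z\le z'$. The difference $\omega(z)g_c(z)-\omega(z')g_c(z')$ is at most $0$ if neither array lies in $\mathcal E$, and at most $1$ otherwise. By (6),
$$G(y)\le G(y')+50\beta^4\gamma .$$
Also $G\ge0$ where $h=1$, and $G\le0$ where $h=0$. The approximation $p$ from Lemma 8 is therefore a $52\beta^4\gamma$-near discriminant for $h$ of order at most $k$. Since $h$ resists order $k$,
$$\|G\|\le52\beta^7\gamma+\gamma\le53\beta^{-13}.$$
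This contradicts (7), because $\beta^4>10^4>16\cdot53$. ∎

**Theorem 10.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $D$. Every linear space of real functions on $\{0,1\}^D$ that contains a monotonic discriminant for each product classifier has dimension at least $2^{\kappa D}$. If only product classifiers with slopes in $\{0,1\}$ are required, the dimension is still at least $2^{\kappa D^{1/130}}$.*

*Proof* Apply Theorem 9 with the largest $k$ for which $Nm\le D$, restricting all functions to the face where the remaining inputs are zero. For the classifier of Theorem 5, $N=2000k$ and $m$ is an absolute constant, so $k=\Omega(D)$. For that of Theorem 7, $N=1200k^4$ and $m=O(k^{126})$, so $k=\Omega(D^{1/130})$. ∎

### 4.3 Training a Monotonic Function Can Return Zero

Theorem 10 concerns exact representation. By convexity, it also has a strong consequence for training.

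**Corollary 11.** *Let $D$ be sufficiently large, and let $V$ be a linear space of functions on $\{0,1\}^D$ with $\dim V<2^{\kappa D}-1$. There are a product classifier $h$ and a distribution on the vertices, giving each label probability $1/2$, with the following property. Write $\sigma=2h-1$. For every convex loss $\ell\colon\mathbb R\to\mathbb R$ with $\ell(u)\ge\ell(0)$ for $u\le0$, and every monotonic $g\in V$,*
$$\mathbb E\,\ell(\sigma g)\ge\ell(0).$$
*If $\ell$ is strictly convex, equality requires $g=0$ almost surely.*

*Proof* Add the constants to $V$. By Theorem 10, some product classifier $h$ has no monotonic discriminant in $V$. The vectors $(\sigma(x)g(x))_x$ with $g\in V$ monotonic then form a convex cone that misses the open positive orthant. A separating hyperplane gives a distribution with $\mathbb E[\sigma g]\le0$ for all these $g$. Taking $g=\pm1$ shows that the labels are balanced. By Jensen's inequality,
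$$\mathbb E\,\ell(\sigma g)\ge\ell(\mathbb E[\sigma g])\ge\ell(0).$$
For strictly convex $\ell$, the first inequality is strict unless $\sigma g$ is almost surely constant, and the second is strict unless that constant is zero. ∎

Thus minimizing the expected logistic or squared loss over the monotonic functions in $V$ gives accuracy exactly $50\%$. The quadratic $2f$ from (1) has accuracy $100\%$ and zero hinge loss, and its classifier is monotonic.

## 5 Learned Features: One Classifier Defeats All Small Ensembles

Boosted trees, learned calibrators and support vectors are chosen after seeing the data, so they do not span a fixed space. To handle them, we make the selection $c$ part of the input.

**Corollary 12.** *For all sufficiently large $D$, there is a multilinear polynomial $F(z,z')$ of degree four, on $D$ inputs split into two groups, such that $I_{F>0}$ is monotonic on $[0,1]^D$ and every monotonic discriminant of the form*
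$$g(z,z')=\sum_{l=1}^r\phi_l(z)\,\psi_l(z') \tag{8}$$
*has $r\ge2^{\Omega(D)}$. The functions $\phi_l$ and $\psi_l$ are arbitrary.*

*Proof* Take $f=AB-\frac12$ from Theorem 5, with the largest $k$ for which $2Nm\le D$, and ignore any remaining inputs. Let $z,z'$ be $N\times m$ arrays. Obtain $F$ by substituting $\sum_jz_{ij}z'_{ij}$ for the $i$th input of $f$. The two factors use different rows, so $F$ is multilinear of degree four. Both factors are still monotonic and the first is still non-negative, so $I_{F>0}$ is monotonic.

Set $z'_{ij}=1$ if $j=c_i$, and $z'_{ij}=0$ otherwise. Then $g(\cdot,z')$ is a monotonic discriminant for $h_c$ that lies in the span of the $\phi_l$. Theorem 9 gives $r\ge2^k$. ∎

On the vertices, the usual components of an ensemble contribute few terms to (8):

- An axis-aligned decision tree contributes one term per leaf.
- A lattice on $j$ inputs contributes at most $2^j$ terms, and so at most one per table entry, for any calibrators and interpolation.
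- A Gaussian kernel with diagonal covariance, or any other product of univariate functions, contributes one term.
- A neuron with any activation, whose weights are integers with absolute sum at most $W$, contributes at most $W+1$ terms.

Any monotonic sum of such components that yields this classifier has exponential total size, counted in this way. The components need not be monotonic, and their coefficients may have any sign and magnitude.

## 6 Linear Constraints Suffice for Quadratic Monotonic Classifiers

We now show that the classifiers of Sections 3 and 4 are easy to train if only the decision is constrained. An ensemble of two-input, single-cell multilinear lattices can be written as
$$f(\xi)=f_0+b\cdot\xi+\tfrac12\,\xi^{\mathsf T}(W^+-W^-)\,\xi, \tag{9}$$
where $W^+$ and $W^-$ are symmetric and entrywise non-negative, with zero diagonal. Given one more vector $\alpha\in\mathbb R^D$, define the *guarded classifier* by
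$$h(\xi)=1\iff W^-\xi\not\le b+\alpha\quad\text{or}\quad\big(W^+\xi\ge\alpha\ \text{ and }\ f(\xi)>0\big).$$

**Theorem 13.** *Every guarded classifier is monotonic on $[0,1]^D$. Moreover, let $f$ be written as in (9) with $W^+$ and $W^-$ having disjoint supports. Then $I_{f>0}$ is monotonic on $[0,1]^D$ if and only if some $\alpha$ satisfies, for all $\xi\in[0,1]^D$,*
$$f(\xi)>0\ \Rightarrow\ W^+\xi\ge\alpha,\qquad f(\xi)\le0\ \Rightarrow\ W^-\xi\le b+\alpha. \tag{10}$$
*In that case $I_{f>0}$ equals the guarded classifier.*

*Proof* Let $\xi\le\xi'$ and $h(\xi)=1$. If $W^-\xi'\not\le b+\alpha$, then $h(\xi')=1$. Otherwise $W^-\xi\le b+\alpha$ as well, so $W^+\xi\ge\alpha$ and $f(\xi)>0$. On the segment from $\xi$ to $\xi'$,
$$\nabla f\ge b+W^+\xi-W^-\xi'\ge0 .$$
Hence $f(\xi')>0$ and $W^+\xi'\ge\alpha$, so $h(\xi')=1$. This proves the first claim. If (10) holds, then $h=I_{f>0}$ by the definition of $h$, which proves sufficiency.

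For necessity, suppose $I_{f>0}$ is monotonic and fix an input $d$. The set
$$C=\{\xi\in[0,1]^D:\ b_d+(W^+\xi)_d-(W^-\xi)_d<0\},$$
where $\partial f/\partial\xi_d<0$, is convex. It is a union of full segments in direction $d$, because this derivative does not depend on $\xi_d$. Along each segment $f$ strictly decreases while the classifier cannot decrease. So the classifier is constant on the segment, and $f\neq0$ at its midpoint. The midpoints form a convex set, so by continuity the classifier is constant on all of $C$.

Suppose $C$ is empty or the classifier is $1$ on $C$. Put $\alpha_d=0$, so that $(W^+\xi)_d\ge\alpha_d$ always holds. If $(W^-\xi)_d>b_d$, lower to $0$ every $\xi_j$ with $W^+_{dj}>0$. The resulting point lies in $C$ and below $\xi$, so $f(\xi)>0$. This gives row $d$ of (10).

Suppose instead that the classifier is $0$ on $C$. Put $\alpha_d=\sum_jW^-_{dj}-b_d$, so that $(W^-\xi)_d\le b_d+\alpha_d$ always holds. If $(W^+\xi)_d<\alpha_d$, raise to $1$ every $\xi_j$ with $W^-_{dj}>0$. The resulting point lies in $C$ and above $\xi$, so $f(\xi)\le0$. This again gives row $d$ of (10). ∎

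**Corollary 14.** *Given rational examples in $[0,1]^D$ labeled by a monotonic classifier $I_{f>0}$ with $f$ as in (9), a linear program with $O(D^2)$ variables finds a guarded classifier that fits them all. Under any distribution, $O\big((D^2\log D\,\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ independent examples give test error at most $\epsilon$ with probability at least $1-\delta$.*

*Proof* The variables are $f_0,b,\alpha$ and the matrices $W^\pm$, constrained as in (9). Require
$$f(\xi)\ge1\ \text{ and }\ W^+\xi\ge\alpha\quad\text{for each positive example,}$$
$$f(\xi)\le0\ \text{ and }\ W^-\xi\le b+\alpha\quad\text{for each negative example.}$$
These constraints are linear. By Theorem 13, a positive multiple of the true parameters is feasible, and every feasible point gives a guarded classifier that fits the data.

A guarded classifier is a fixed Boolean combination of $2D$ halfspaces in $\mathbb R^D$ and one halfspace in $O(D^2)$ features. The class therefore produces $s^{O(D^2)}$ labelings of $s$ points, so its VC dimension is $O(D^2\log D)$. The sample bound is the standard one for consistent classifiers [2]. ∎

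With noisy labels one can add slack variables to the data constraints. The output is still monotonic, since that only requires the matrices to have the form in (9).

## 7 Conclusions

Constraining only the decision can save an exponential number of parameters. Every quadratic monotonic classifier can be learned by a linear program with $O(D^2)$ variables. Obtaining the same classifiers by thresholding monotonic functions from any fixed linear space takes dimension $2^{\Omega(D)}$. This answers the question of Kraft and Gupta. It also shows that their hypothesis fails, in the worst case, when the extra flexibility comes from input calibrators, more cells or larger ensembles.

The results have three limits. First, the constants are very small and were not optimized, and the optimal bounds use weights with $O(D)$ bits. The true exponents for unit weights remain open.

Second, Corollary 11 concerns convex losses. We do not prove a constant lower bound on the best possible classification error of a thresholded monotonic function.

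Third, the bounds do not cover all models that apply a nonlinearity to a learned score. For example, $A\cdot\max(B,0)-\frac12$ is a monotonic discriminant for (1), and a small deep lattice network [19] can express it. Some exception of this kind is unavoidable, since a monotonic classifier is itself a monotonic function. For product classifiers, one nonlinearity after the learned score achieves what no linear space of subexponential dimension can.
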